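# Lower Bounds for Algorithms and Online Bounds: Submodular Maximization with a $d$-Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Xu and Cui approximate the maximum of a monotone submodular function under a $d$-knapsack constraint within a factor $O(d)$, using a number of function evaluations linear in the number $n$ of elements. They also give a data-dependent "online bound" on the optimum. We determine how many function values are needed to improve either result. For every factor $6\le\alpha\le d/\mathrm{polylog}\,d$, the answer is $n^{\widetilde\Theta(d/\alpha)}$. The lower bound is unconditional. It holds for matroid rank functions, with known weights and unlimited time and memory. It also holds for certificates, where someone who knows the whole function chooses which values to reveal. Hence, with polynomially many values, neither an algorithm nor an online bound can improve the worst-case factor $O(d)$ by more than a power of $\log d$.

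## I. Introduction

Many data selection tasks amount to maximizing a monotone submodular function under several budgets. Evaluating the function is often the most expensive step, so the number of evaluations is a standard measure of cost.

With $d$ budgets there are two very different options. The algorithm of Kulik, Shachnai and Tamir [2] loses only a constant factor, but its cost is a power of $n$ whose exponent grows with $d$. The streaming algorithm of Yu, Xu and Cui [1] has cost linear in $n$, but loses a factor of about $1+2d$. Since this guarantee is pessimistic on their data, they also compute an upper bound on the optimum from the marginal gains of the output. In their experiments this online bound is within about 10% of the value found.

This raises two questions. Can a cheap algorithm lose much less than a factor $d$? If not, can some refined online bound at least locate the optimal value, so that a good solution can always be recognized?

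We answer both questions negatively and find the trade-off between the two options. A factor $\alpha$ costs $n^{\widetilde\Theta(d/\alpha)}$ function values, whether the task is to find a solution or to certify a bound. Throughout, a tilde hides powers of $\log d$.

Section II fixes the model and compares the results with earlier work. Section III constructs the hard instances and gives a nearly matching algorithm. Section IV derives consequences, and Section V concludes.

## II. Formulation and Main Results

### A. Problem Formulation

Let $V$ be a set of $n$ elements and let $f:2^V\to[0,\infty)$ be monotone and submodular. Write $\Delta_f(j|S)=f(S\cup\{j\})-f(S)$. As in the standardized problem of [1], all budgets equal $b$ and all weights satisfy $1\le c_{i,j}\le b$. A set $S$ is *feasible* if
$$\sum_{j\in S}c_{i,j}\le b\qquad(1\le i\le d).$$
The largest value of a feasible set is $\mathrm{OPT}(f)$.

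An algorithm knows the weights and may query $f(S)$ for any set $S$, feasible or not. It *achieves factor $\alpha$* if it always outputs a feasible set, of expected value at least $\mathrm{OPT}(f)/\alpha$. We count only queries, so the model includes streaming algorithms with any memory and any number of passes.

A family $\mathcal Q\subseteq2^V$ is an *$\alpha$-certificate* for $f$ if every nonnegative monotone submodular $f'$ that agrees with $f$ on $\mathcal Q$ satisfies
$$\mathrm{OPT}(f')\le\alpha\,\mathrm{OPT}(f).$$
Suppose that an upper bound is deduced from the weights, monotonicity, submodularity and the values on $\mathcal Q$. If the bound is within a factor $\alpha$ of the optimum, then $\mathcal Q$ is an $\alpha$-certificate.

The online bound of [1, Theorem 5] is of this kind, with $\mathcal Q$ consisting of one set and its one-element extensions. That particular bound is easily defeated, because it treats the knapsacks separately. Take $f(S)=|S|$, with $b$ elements of weight $(1,b)$ and $b$ of weight $(b,1)$. The bound is at least $b$, while the optimum is $1$. Our aim is to defeat every such bound, however it combines the knapsacks and however it chooses $\mathcal Q$.

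We write $\log$ for the logarithm to base two, and set $\ell=\lceil\log d\rceil$.

### B. Related Work and Main Results

For fixed $d$, a factor $e/(e-1)+\epsilon$ is achievable in polynomial time [2]. In one pass with $d=1$, the optimal factor $2+\epsilon$ was recently attained in [3]. Streaming lower bounds for many constraints, such as those of [4] for matroids, restrict memory and not queries. Online bounds for one knapsack appear in [5], and sharper data-dependent bounds are developed in [6], [7].

Beating the factor $e/(e-1)$ takes exponentially many queries [8]. Deterministic algorithms need $\Omega(n^{4/3})$ queries to attain it exactly [10]. For larger factors in our model, the published query lower bounds that we know of are at most linear in $n$; see [9]. The oracle lower bound of [11] hides the constraint, whereas our constraint is given explicitly.

More is known about running time. The reduction from independent set in [12], combined with [13], makes the factor $d^{1-\epsilon}$ NP-hard. Under Gap-ETH, Doron-Arad, Kulik and Manurangsi [14] show that every constant factor needs time $n^{\Omega(\sqrt d)}$, and that a fixed power of $n$ cannot give a factor $o(\sqrt d)$. These results use linear objectives. Such an objective is determined by $n$ values, so they say nothing about the number of queries.

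Our objective functions are a variant of the matroids of Balcan and Harvey [15]. The closest use of these matroids that we know is [16, Section 11]. There, such a matroid hides one secret among superpolynomially many candidates, to show that polynomially many queries cannot beat a factor linear in $k$ for $k$-matroid intersection. We use the same way of hiding a solution. However, one partition matroid can stand for arbitrarily many knapsacks. Our task is to fit $n^{\widetilde\Omega(d/\alpha)}$ candidates and a gap $\alpha$ into only $d$ inequalities.

We prove the following, for an absolute constant $\kappa$.

1. Algorithms with factor $\alpha$, and $\alpha$-certificates, need more than $n^{d/(\alpha\ell^\kappa)}$ values (Theorem 1).
2. For $\alpha\ge6$, both tasks can be done with $n^{O(1+d\log(2d)/\alpha)}$ values (Theorem 2).

The first statement is the main result. The second combines known techniques and shows that the first is nearly tight.

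**Table I. The cost of a factor $\alpha$**

| Factor $\alpha$ | Values that suffice | Earlier hardness (time) | Values needed (Theorem 1) |
|---|---|---|---|
| constant $\ge 6$ | $n^{O(d\log d)}$ | $n^{\Omega(\sqrt d)}$ under Gap-ETH [14] | $n^{\widetilde\Omega(d)}$ |
| $d^{1-\epsilon}$ | $n^{O(d^\epsilon\log d)}$ | NP-hard [12], [13] | $n^{\widetilde\Omega(d^\epsilon)}$ |
| $d/\ell^{\kappa+1}$ | $n^{\mathrm{polylog}\,d}$ | – | $n^{\log d}$ |
| $O(d)$ | $O(nd\log b)$ [1] | – | – |

## III. The Number of Function Values Needed for a Given Factor

We build a constraint with many special feasible sets $T_x$, one for each message $x$ of a code. Every element carries a label. A small number of sets $T_x$ share few labels, and the labels of any feasible set are almost contained in those of a single $T_x$. These two properties let us give all feasible sets small rank, while the rank of any one $T_x$ can be raised without affecting most queries.

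Throughout Sections III-A to III-D, $d$ exceeds a suitable absolute constant and $m=\ell+1$. There are two parameters, which are fixed in Section III-D: a power of two $q$ with $16m^2\le q\le d$, and an integer $N\ge1$. All implied constants are absolute.

### A. A Code That Can Be Checked Locally

We use three published results. Let $D=\lfloor q/(8m^2)\rfloor$, and let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $D$. Fix an irreducible polynomial $E$ of degree $D$. For $u\in\mathcal P$ and a *position* $p\in\mathbb F_q$, define
$$\Gamma_p(u)=\big((u^{2^i}\bmod E)(p)\big)_{0\le i<m}\in\mathbb F_q^m.$$

**Fact 1** (Guruswami, Umans and Vadhan [20, Theorem 3.3], with $h=2$). *Every $Y\subseteq\mathcal P$ with $|Y|\le2^m$ satisfies $\sum_p|\Gamma_p(Y)|\ge(q-(D-1)m)|Y|$.*

**Fact 2** (Spielman [21]). *There are constants $\beta\in\mathbb N$ and $\delta>0$ such that, for every $t$, some code $\mathrm{Enc}:\{0,1\}^t\to\{0,1\}^{\beta t}$ has relative distance at least $\delta$ and an encoding circuit of size $O(t)$.*

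By prepending the message and adjusting the constants, we assume that each codeword begins with its message.

**Fact 3** (Dinur [22, Section 9], building on Ben-Sasson and Sudan [23]). *There are a finite alphabet $\Sigma\supseteq\{0,1\}$ and a constant $\epsilon_0>0$ with the following property. For every satisfiable Boolean circuit $\Phi$ of size $|\Phi|$, inputs included, there is a list of at most $|\Phi|\,\mathrm{polylog}|\Phi|$ checks. Each check involves at most two variables, which are Boolean inputs of $\Phi$ or auxiliary $\Sigma$-valued variables. Every accepted input extends to an assignment that passes all checks. An assignment whose input part has relative distance $\zeta$ from the accepted inputs fails at least an $\epsilon_0\zeta$ fraction of the checks.*

To let $n$ grow while $d$ stays fixed, we run $N$ layers of the code in parallel. A *message* is a tuple $x=(x^1,\dots,x^N)$ in $\mathcal X=\mathcal P^N$, and
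$$\Gamma_p(x)=\big(\Gamma_p(x^1),\dots,\Gamma_p(x^N)\big).$$
For $x\in J\subseteq\mathcal X$, call $p$ a *shared position* of $x$ in $J$ if $\Gamma_p(x)=\Gamma_p(x')$ for some other $x'\in J$. We use the same term for subsets of $\mathcal P$.

**Lemma 1.** *Every nonempty $J\subseteq\mathcal X$ with $|J|\le2^m$ has a member with at most $q/2$ shared positions.*

*Proof.* First let $Y\subseteq\mathcal P$ with $2\le|Y|\le2^m$. A position $p$ is shared for at most $2(|Y|-|\Gamma_p(Y)|)$ members of $Y$. By Fact 1, a member has at most $2Dm$ shared positions on average. So more than half of the members, and hence at least two, have at most $4Dm$ shared positions.

We now show by induction on $|J|$ that some $x\in J$ has at most $4Dm\log|J|$ shared positions. This is clear for $|J|=1$. Otherwise, choose a layer $\nu$ for which $Y=\{x^\nu:x\in J\}$ has at least two members. By the first paragraph, some $u\in Y$ has at most $4Dm$ shared positions in $Y$ and a fiber $J'=\{x\in J:x^\nu=u\}$ of size at most $|J|/2$.

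Take $x\in J'$ from the induction hypothesis. It shares at most $4Dm(\log|J|-1)$ positions with members of $J'$. Any position that it shares with a member of $J\setminus J'$ is a shared position of $u$ in $Y$. This completes the induction, and $4Dm\log|J|\le4Dm^2\le q/2$. ∎

The next lemma lets us read any one symbol $\Gamma_p(x)$ reliably from a few variables. Its proof follows the use of nested proofs of proximity for relaxed decoding in [19].

Consider a system of checks that is partitioned into groups, where each position has a list of groups. Put $\gamma=\epsilon_0\delta/10$. A position is *safe* for a set $B$ of checks if $B$ contains less than a $\gamma$ fraction of every group on its list. Let $B(y)$ denote the set of checks failed by an assignment $y$.

**Lemma 2.** *For an absolute integer constant $\kappa_1\ge1$, there is such a system with at most $q\ell^{\kappa_1}$ checks. Each check involves at most two variables, and each variable has at most $\sigma=|\Sigma|^N$ values. Each position $p$ has a list of at most $m$ groups and a function $\mathrm{dec}_p$ of $O(\ell^2)$ variables, such that:*

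1. *For every $x\in\mathcal X$, some assignment $\pi_x$ passes all checks and satisfies $\mathrm{dec}_p(\pi_x)=\Gamma_p(x)$ for all $p$.*
2. *For every assignment $y$, there is an $x\in\mathcal X$ with $\mathrm{dec}_p(y)=\Gamma_p(x)$ for all $p$ that are safe for $B(y)$.*

*Proof.* **Case 1: $N=1$.** Place the positions at the leaves of a complete binary tree. For a node $s$, let $\Gamma_s(u)$ be the bit string that concatenates $\Gamma_p(u)$ over the leaves $p$ below $s$. Introduce a block $z_s$ of Boolean variables, intended to hold $\mathrm{Enc}(\Gamma_s(u))$. Define a circuit $\Phi_s$ for each node.

- If $s$ is the root, $\Phi_s$ accepts $z_s$ exactly when $z_s=\mathrm{Enc}(\Gamma_s(u))$ for some $u\in\mathcal P$.
- If $s$ has parent $s'$, then $\Phi_s$ accepts $(z_{s'},z_s)$ exactly when both blocks are codewords and the message of $z_s$ is the corresponding half of the message of $z_{s'}$.

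A circuit of the second kind has size linear in its input. The root circuit reads the message of its block and interpolates $u$ from the first components at $D$ fixed positions. It then recomputes $\mathrm{Enc}(\Gamma_s(u))$, using at most $m$ modular squarings and $m$ multipoint evaluations, and compares the result with $z_s$. Fast polynomial arithmetic [24, Chapters 8–10] gives it size $q\ell^{O(1)}$. The blocks on one level of the tree have total length $\beta qm\log q$, so all the circuits together have size $q\ell^{O(1)}$.

Apply Fact 3 to each circuit, with fresh auxiliary variables. This gives one group per node and $q\ell^{O(1)}$ checks in total. The list of $p$ consists of the $\log q+1\le m$ groups on the path from the root to $p$. Let $\mathrm{dec}_p$ return the message whose codeword is nearest to $z_p$, with a fixed rule for ties. It reads $\beta m\log q=O(\ell^2)$ variables. Property 1 follows by giving each block its intended value.

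For Property 2, say that a block *represents* a message if its relative distance from the codeword of that message is less than $\delta/2$. A block represents at most one message. If $y$ fails less than a $\gamma$ fraction of the group of $s$, then the input of $\Phi_s$ is within distance $\delta/10$ of an accepted input. Each block makes up at least a third of that input. So each block is within $3\delta/10$ of its counterpart in the accepted input, and represents the corresponding message.

If no position is safe, any $u$ will do. Otherwise the root block represents $\Gamma_{\rm root}(u)$ for some $u\in\mathcal P$, which we fix. Along the path to any safe position $p$, induction shows that each $z_s$ represents $\Gamma_s(u)$. Hence $\mathrm{dec}_p(y)=\Gamma_p(u)$.

**Case 2: $N>1$.** Keep the same variables and checks, and let each variable hold one value per layer. A check passes if it passes in all layers, and $\mathrm{dec}_p$ acts layer by layer. A position that is safe for $B(y)$ is safe for the set of checks failed in any one layer. Both properties therefore follow by applying Case 1 to each layer. ∎

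### B. The Knapsack Constraint

The elements will be local views of an assignment, as in the reduction of [17], thinned out by random sampling as in [18].

Let $a=\ell+2$. A random *probe* is drawn in two steps. First choose $a$ positions. Then, for each chosen position and each group on its list, choose $\lceil a/\gamma\rceil$ checks from that group. All choices are uniform and independent.

A probe *reads* the variables of its checks and the variables of $\mathrm{dec}_p$ for its positions $p$. It reads at most $w=\kappa_2\ell^3$ variables, for an absolute integer constant $\kappa_2$. Set
$$k=\lfloor d/(2w)\rfloor,\qquad r=q\ell^{\kappa_1}.$$
Our choice of $q$ will ensure $r\le k$.

A probe is *fooled* by a set $B$ of checks if none of its checks is in $B$, although one of its positions is unsafe for $B$. It is *trapped* by a set $Z$ of positions if all its positions are in $Z$.

**Lemma 3.** *There are $k$ probes such that every $B$ fools fewer than $r$ of them, and every $Z$ with $|Z|\le q/2$ traps fewer than $r$ of them.*

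*Proof.* Draw the probes independently. Fix $B$ and condition on the positions of one probe. If one of them is unsafe, the probe draws at least $a/\gamma$ checks from a group in which $B$ has density at least $\gamma$. So the probe is fooled with probability at most $e^{-a}\le1/(4d)$. Likewise, a fixed $Z$ traps it with probability at most $2^{-a}\le1/(4d)$.

In either case, at least $r$ probes are affected with probability at most $\binom kr(4d)^{-r}\le4^{-r}$. There are at most $2^r$ sets $B$ and at most $2^r$ sets $Z$, and $2\cdot2^r\cdot4^{-r}<1$. ∎

Fix such probes. For $1\le h\le k$, let $A_h$ be the set of positions of probe $h$, and let $W_h$ be the set of variables that it reads.

The ground set $V$ consists of all pairs $(h,\eta)$, where $\eta$ is an assignment to $W_h$ that passes the checks of probe $h$. There are at most $k\sigma^w$ such pairs. We will ensure that $k\sigma^w\le n$, and we add duplicates of pairs until $|V|=n$.

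A set of elements is *consistent* if it has at most one element from each probe and any two of its elements agree on their common variables. Enforcing this separately for each pair of probes could take order $k^2$ knapsacks. Instead we let one nearly full element test all the others at once. This extends the independent set gadget of [12]. As in [14], equality is expressed by two opposite inequalities.

**Lemma 4.** *There is a $d$-knapsack constraint with integer weights and $b=d^{\sigma+1}$ whose feasible sets are exactly the consistent sets.*

*Proof.* Number the values of each variable injectively by $t_+(\cdot)\in\{1,\dots,\sigma\}$, and put $t_-=\sigma+1-t_+$. Create a knapsack for each probe $h$, each variable $v\in W_h$ and each sign. In the knapsack $(h,v,\pm)$, the element $(h',\eta)$ has weight
$$\begin{cases}
b-k\,d^{\,t_\pm(\eta(v))}&\text{if }h'=h,\\
d^{\,t_\pm(\eta(v))}&\text{if }h'\ne h\text{ and }v\in W_{h'},\\
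1&\text{otherwise.}
\end{cases}$$
There are at most $2wk\le d$ knapsacks, and we repeat one to get exactly $d$. Since $k<d/2$, all weights lie in $[1,b]$, and those in the first line exceed $b/2$.

Let $S$ be consistent, and consider the knapsack $(h,v,\pm)$. If $S$ has no element from probe $h$, the load is at most $kd^\sigma<b$. If $(h,\eta)\in S$, put $t=t_\pm(\eta(v))$. Every other element of $S$ has weight $d^t$ or $1$, so the load is at most $b-kd^t+(k-1)d^t<b$.

Conversely, two elements from the same probe overload every knapsack of that probe. Suppose that $(h,\eta)$ and $(h',\eta')$, with $h\ne h'$, disagree at $v$. For one of the two signs, $t_\pm(\eta'(v))$ exceeds $t=t_\pm(\eta(v))$. The load of $(h,v,\pm)$ is then at least $b-kd^t+d^{t+1}>b$. ∎

Give each element the *label*
$$\lambda(h,\eta)=\big(h,(\mathrm{dec}_p(\eta))_{p\in A_h}\big).$$
For $x\in\mathcal X$, the set $T_x=\{(h,\pi_x|_{W_h}):1\le h\le k\}$ is feasible. Its $k$ labels form the set
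$$L_x=\big\{\big(h,(\Gamma_p(x))_{p\in A_h}\big):1\le h\le k\big\}.$$
Write $L_J=\bigcup_{x\in J}L_x$.

**Lemma 5.** *The labels have two properties:*

1. *If $J\subseteq\mathcal X$ and $|J|\le2k$, then $|L_J|\ge(k-r+1)|J|$.*
2. *For every feasible $S$, some $x\in\mathcal X$ satisfies $|\lambda(S)\setminus L_x|<r$.*

*Proof.* 1) Let $J\neq\emptyset$. Since $2k\le2^m$, Lemma 1 gives an $x\in J$ whose set $Z$ of shared positions has size at most $q/2$. If the $h$-th label of $L_x$ lies in $L_{J\setminus\{x\}}$, then $Z$ traps probe $h$. By Lemma 3, at least $k-r+1$ labels of $L_x$ lie outside $L_{J\setminus\{x\}}$. Remove $x$ and apply induction.

2) By Lemma 4, a single assignment $y$ extends all elements of $S$. Take $x$ from Property 2 of Lemma 2. If $(h,\eta)\in S$, then no check of probe $h$ is in $B(y)$. So either $B(y)$ fools probe $h$, or all positions in $A_h$ are safe. In the second case $\lambda(h,\eta)\in L_x$. The first case occurs for fewer than $r$ probes, and $S$ has at most one element from each. ∎

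### C. The Objective Functions

We now apply the truncation idea of [15] to the labels. For $S\subseteq V$ and $J,\mathcal Y\subseteq\mathcal X$, define
$$g(S,J)=|\lambda(S)\cup L_J|-(k-r)|J|,$$
$$f_{\mathcal Y}(S)=\min\Big\{k,\ \min_{J\subseteq\mathcal Y,\ |J|\le k}g(S,J)\Big\}.$$
Let $f_0=f_{\mathcal X}$, and let $f_x=f_{\mathcal X\setminus\{x\}}$ for each message $x$.

**Lemma 6.** *Every $f_{\mathcal Y}$ is a matroid rank function. Moreover:*

1. *$\mathrm{OPT}(f_0)<2r$.*
2. *$\mathrm{OPT}(f_x)>k-r$ for every $x\in\mathcal X$.*
3. *For every $S\subseteq V$, at most $k$ messages $x$ satisfy $f_x(S)\ne f_0(S)$.*

*Proof.* Property 1 of Lemma 5 gives
$$g(S,J)\ge|J|\qquad\text{whenever }|J|\le2k.\tag{1}$$
Together with $g(\emptyset,\emptyset)=0$, this shows that $f=f_{\mathcal Y}$ has $f(\emptyset)=0$. Adding an element to $S$ raises each $g(S,J)$ by $0$ or $1$, so the same holds for $f$. To see that $f$ is a rank function, it remains to prove
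$$f(S)+f(S')\ge f(S\cup S')+f(S\cap S').$$

**Case 1:** one of the two values on the left is $k$, say $f(S)=k$. Then $f(S\cup S')\le f(S)$ and $f(S\cap S')\le f(S')$.

**Case 2:** $f(S)=g(S,J)$ and $f(S')=g(S',J')$, where $J,J'\subseteq\mathcal Y$ have size at most $k$. As a function of the pair $(S,J)$, $g$ is a coverage function minus a modular function. Hence
$$f(S)+f(S')\ge g(S\cup S',J\cup J')+g(S\cap S',J\cap J').$$
The last term is at least $f(S\cap S')$. If $|J\cup J'|\le k$, the other term is at least $f(S\cup S')$ by definition. Otherwise, (1) shows that it exceeds $k\ge f(S\cup S')$.

We turn to the three properties.

1) For feasible $S$, take $x$ from Property 2 of Lemma 5. Then
$$f_0(S)\le g(S,\{x\})<k+r-(k-r)=2r.$$

2) If $x\notin J$ and $|J|\le k$, then Property 1 of Lemma 5, applied to $J\cup\{x\}$, gives
$$g(T_x,J)\ge(k-r+1)(|J|+1)-(k-r)|J|>k-r.$$
So $f_x(T_x)>k-r$.

3) We always have $f_0(S)\le f_x(S)\le k$. Thus no message changes the value when $f_0(S)=k$. Otherwise $f_0(S)=g(S,J)$ for some $J$ with $|J|\le k$, and then $f_x(S)=f_0(S)$ for every $x\notin J$. ∎

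### D. Lower Bound for Online Bounds and Algorithms

**Theorem 1.** *There are absolute constants $\kappa$ and $d_0$ such that the following holds. Let $d\ge d_0$, $\alpha\ge1$ and $n\ge2^{\ell^4}$, and suppose that*
$$\tau:=\frac{d}{\alpha\,\ell^{\kappa}}\ge1.$$
*Then there is a $d$-knapsack constraint on $n$ elements with two properties:*

- *Some matroid rank function has no $\alpha$-certificate with at most $n^\tau$ sets.*
- *No randomized algorithm that makes at most $n^\tau$ queries achieves factor $\alpha$ on all matroid rank functions.*

*The weights are integers and $\log b\le n$. If $n=2^{\ell^4}$, then $b\le d^\kappa$.*

*Proof.* Let $\kappa=\max\{\kappa_1+11,\,|\Sigma|+1\}$. Let $q$ be the largest power of two not exceeding $k/(8\alpha\ell^{\kappa_1})$. This is not circular, because $k$ does not depend on $q$. Then
$$k\ge8\alpha r.\tag{2}$$
For large $d$ we have $k\ge d/(4\kappa_2\ell^3)$, and so
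$$\frac{k}{8\alpha\ell^{\kappa_1}}\ge\frac{\tau\ell^8}{32\kappa_2}\ge2\tau\ell^7.$$
Thus $q\ge\tau\ell^7$. In particular $16m^2\le q\le d$, as required.

Let $N=\lfloor(\log n)/\ell^4\rfloor\ge1$. For large $d$,
$$\log(k\sigma^w)\le\ell+\kappa_2\ell^3N\log|\Sigma|\le N\ell^4\le\log n,$$
so the ground set fits into $n$ elements. Also $\log b\le2\sigma\ell\le k\sigma^w\le n$. If $n=2^{\ell^4}$, then $N=1$ and $b=d^{|\Sigma|+1}\le d^\kappa$.

Next we count the messages. Since $D\ge q/(16m^2)\ge q/(64\ell^2)$ and $N\ge(\log n)/(2\ell^4)$, for large $d$ we have
$$|\mathcal X|\ge2^{DN}\ge n^{q/(128\ell^6)}\ge n^{2\tau}\ge n\cdot n^\tau>k^2(n^\tau+1).\tag{3}$$

*Certificates.* Let $|\mathcal Q|\le n^\tau$. By (3) and Property 3 of Lemma 6, some $f_x$ agrees with $f_0$ on all of $\mathcal Q$. By (2) and the other two properties,
$$\mathrm{OPT}(f_x)>k-r\ge7\alpha r>\alpha\,\mathrm{OPT}(f_0).$$
So $\mathcal Q$ is not an $\alpha$-certificate for $f_0$.

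*Algorithms.* Fix the random bits and run the algorithm on $f_0$. It makes at most $n^\tau$ queries and outputs a feasible set $S$. For all but at most $k(n^\tau+1)$ messages $x$, the function $f_x$ agrees with $f_0$ on these queries and on $S$. For such $x$, the run on $f_x$ has the same output, of value less than $2r$. For the remaining $x$, the output has value at most $k$.

Average over a uniformly random $x$ and over the random bits. By (3), the expected value of the output is at most
$$2r+\frac{k^2(n^\tau+1)}{|\mathcal X|}<3r.$$
Hence it is less than $3r$ for some fixed $x$, whereas $\mathrm{OPT}(f_x)/\alpha>7r$. ∎

### E. A Nearly Matching Algorithm

We combine enumeration of heavy elements, as in [2], with a multiplicative-update greedy rule in the manner of Azar and Gamzu [25]. Here $d\ge1$ is arbitrary and $\alpha\ge6$. Put
$$\theta=2\ln d+4,\qquad t=\Big\lceil\frac{d\theta}{\lfloor\alpha\rfloor-5}\Big\rceil,\qquad \mu_i(S)=\frac1b\sum_{j\in S}c_{i,j}.$$
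An element $j$ is *light* if $c_{i,j}\le b/\theta$ for all $i$, and *heavy* otherwise. Define a potential and a price by
$$P(S)=\sum_{i=1}^de^{\theta\mu_i(S)},\qquad\varphi_S(j)=\sum_{i=1}^d\frac{e^{\theta\mu_i(S)}}{P(S)}\cdot\frac{c_{i,j}}b.$$

**Algorithm 1.**

1. Set $S:=\emptyset$ and $\mathrm{paid}:=0$.
2. While $\mathrm{paid}<1/4$ and some light element is outside $S$: choose such an element $j$ maximizing $\Delta_f(j|S)/\varphi_S(j)$, increase $\mathrm{paid}$ by $\varphi_S(j)$, and add $j$ to $S$.
3. Evaluate $S$ and all feasible sets of size at most $t$, and return the best.

**Theorem 2.** *Algorithm 1 achieves factor $\alpha$ with $O(n^2+n^t)$ queries, where $t=O(1+d\log(2d)/\alpha)$. The queried sets form an $\alpha$-certificate.*

*Proof.* We have $e^z\le1+2z$ on $[0,1]$. So adding a light element $j$ raises $\ln P$ by at most $2\theta\varphi_S(j)$. The total paid is at most $1/4+1/\theta$. Hence the final set $S$ satisfies
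$$\theta\mu_i(S)\le\ln P(S)\le\ln d+\theta/2+2=\theta$$
for all $i$, and it is feasible.

Let $O$ be the light part of an optimal set. We claim that $f(O)\le5f(S)$. We may assume $f(O)>f(S)$. Then $O\not\subseteq S$, so the loop ended with $\mathrm{paid}\ge1/4$. Consider a step that adds $j$ to the current set $S'$. Since $O$ is feasible, its prices sum to at most $1$. Therefore
$$f(O)-f(S)\le f(O)-f(S')\le\sum_{j'\in O\setminus S'}\Delta_f(j'|S')\le\frac{\Delta_f(j|S')}{\varphi_{S'}(j)}.$$
Multiplying by $\varphi_{S'}(j)$ and summing over the steps gives $(f(O)-f(S))/4\le f(S)$, which proves the claim.

The optimal set has at most $d\theta$ heavy elements. They split into at most $\lfloor\alpha\rfloor-5$ feasible sets of size at most $t$. By subadditivity, $\mathrm{OPT}(f)$ is at most $\lfloor\alpha\rfloor$ times the value returned.

Finally, if $f'$ agrees with $f$ on all queried sets, the algorithm returns the same value on $f'$. This value is at most $\mathrm{OPT}(f)$, so $\mathrm{OPT}(f')\le\alpha\,\mathrm{OPT}(f)$. ∎

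## IV. Applications

### A. Algorithms and Bounds of Polynomial Cost

The cost of the algorithm in [1] depends on $d$ and $b$ as well as on $n$. Allowing a much larger dependence on either parameter does not help.

**Corollary 1.** *Fix a constant $s$ and an arbitrary function $H$. For all sufficiently large $d$, neither of the following numbers of values suffices to achieve, or to certify, the factor $d/\ell^{\kappa+1}$ on all instances:*
$$H(d)\,(n\log b)^s\qquad\text{or}\qquad(ndb)^s.$$

*Proof.* For this factor, Theorem 1 has $\tau=\ell$. Take $d$ with $\ell\ge2s+1$. For the first quantity, choose $n\ge\max\{H(d),2^{\ell^4}\}$ and use $\log b\le n$. For the second, choose $n=2^{\ell^4}$, so that $db\le d^{\kappa+1}\le n$. In both cases the quantity is at most $n^\ell$. ∎

So the factor $1+2d$ of [1] is within a power of $\log d$ of the best possible at polynomial cost, even without the streaming restriction. The same is true of the "offline bound" in [1], which multiplies the value of the output by the approximation factor. In the worst case, no online bound of polynomial size improves on it by more than a power of $\log d$.

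### B. Budgeted Matroids and Demand Queries

Grandoni and Zenklusen [26] give an approximation scheme for finding a maximum independent set of a matroid under any fixed number of budgets. Under one knapsack, demand queries allow better factors than value queries [27]. A demand query specifies nonnegative prices and receives some set maximizing value minus price. Theorem 1 limits both settings.

**Corollary 2.** *Under the hypotheses of Theorem 1:*

1. *Approximating the largest independent set of a matroid under $d$ budgets within a factor $\alpha$ takes more than $n^\tau$ independence queries.*
2. *Achieving factor $\alpha$ with both value and demand queries takes more than $n^{\tau-1}$ queries, when the demand oracle may break ties arbitrarily.*

*Proof.* 1) Subsets of feasible sets are feasible. So for a rank function $f$, the largest feasible independent set has size $\mathrm{OPT}(f)$. One value query answers an independence query.

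2) For a rank function, a demand query is answered by a maximum-weight independent set, where the weight of an element is one minus its price. The greedy algorithm finds such a set with at most $n$ value queries. ∎

## V. Conclusions

Under a $d$-knapsack constraint, finding a solution within a factor $\alpha$ and certifying a bound within a factor $\alpha$ have nearly the same worst-case cost, $n^{\widetilde\Theta(d/\alpha)}$ function values. This places both the approximation guarantee and the offline bound of [1] within a power of $\log d$ of what polynomially many values allow.

The result is asymptotic in $d$ and needs $n$ to be at least quasi-polynomial in $d$. It does not address the small values of $d$ or the particular objectives in the experiments of [1]. The constant $\kappa$ depends on Fact 3 and has not been optimized, so the exact power of $\log d$ in the exponent remains open.
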